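# Nearly Optimal Inapproximability of Quadratic Assignment Problems Associated with Low-Noise Binary Channels, under the Randomized Exponential Time Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract**

Assigning binary indices to the $n$ codewords of a vector quantizer so as to minimize the channel distortion is a classical quadratic assignment problem (QAP). Consider equiprobable codewords, squared error, and a binary symmetric channel with crossover probability $\varepsilon$. Every assignment is then within a factor $r=\min\{\log n,1/(2\varepsilon)\}$ of an elementary eigenvalue bound. We show that, at low noise, this guarantee is nearly the best that can be obtained efficiently. Assuming the randomized exponential time hypothesis, for every fixed $\gamma\in(0,1/2)$ and for $\varepsilon\le\frac12(\log n)^{-\gamma}$, no polynomial-time algorithm approximates the optimal distortion within a factor $r(\log n)^{-\gamma}$. This factor is $(\log n)^{1-\gamma}$ when $\varepsilon\le 1/(2\log n)$. The result applies to heuristics and to lower bounds, including those based on semidefinite programming. It holds for codebooks of dimension $2\log n$, and for binary codebooks of length $O(\log^3 n)$ with the Hamming distance.

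**Key words.** Quadratic Assignment Problem (QAP), Index Assignment, Hypercube, Lower Bound, Hardness of Approximation, Entropy.

## 1 Introduction

Given two $n\times n$ matrices $A$ and $B$, the quadratic assignment problem of Koopmans and Beckmann [11] asks for

$$\min_{X\in\Pi}\operatorname{Tr}(AXBX^T),\tag{1}$$

where $\Pi$ is the set of permutation matrices. In applications one of the two matrices is often fixed and highly structured. One then hopes to use this structure to compute good assignments and strong lower bounds.

We study the instance of (1) that arises when the output of a vector quantizer is sent over a noisy channel [5, 22]. Let $\mathcal C=\{c_1,\dots,c_n\}$ be a codebook of $n=2^d$ equiprobable points in Euclidean space, with variance $\sigma^2$. An *index assignment* is a bijection $f:\{0,1\}^d\to\mathcal C$. Its channel distortion is

$$D_\varepsilon(f)=\mathbb E\|f(x)-f(x\oplus\zeta)\|^2,$$

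where $x$ is uniform and the bits of $\zeta$ independently equal 1 with probability $\varepsilon\in(0,1/2]$. Up to a factor $n$, minimizing $D_\varepsilon$ is problem (1) with

$$a_{xy}=\varepsilon^{h_{xy}}(1-\varepsilon)^{d-h_{xy}},\qquad b_{ij}=\|c_i-c_j\|^2,$$

where $h_{xy}$ is the Hamming distance. We denote the minimum by $D^*_\varepsilon$. As $\varepsilon\to0$, the quantity $D_\varepsilon(f)/\varepsilon$ tends to the single-error distortion

$$J(f)=\sum_{j=1}^d\mathbb E\|f(x)-f(x\oplus e_j)\|^2 .$$

Optimal assignments are known for uniform scalar quantizers and their products [13], and more generally when the codebook is an affine image of the hypercube [10]. For other codebooks one relies on heuristics such as binary switching [22] and simulated annealing [5], and judges them against lower bounds. Ben-David and Malah [3] derived such bounds by projection. Mittelmann and Peng [14] used the spectrum of the Hamming matrix to construct small semidefinite programming (SDP) relaxations, and SDP bounds for the channel distortion were computed by Wu, Mittelmann, Wang and Wang [21]. These bounds are often very accurate on test instances. It is natural to ask how accurate an efficiently computable bound can be guaranteed to be.

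One guarantee is immediate. Put $r=\min\{d,1/(2\varepsilon)\}$. The eigenvalues of $A$ give (see Proposition 2.1)

$$4\sigma^2\le J(f)\le4d\sigma^2,\qquad 4\varepsilon\sigma^2\le D_\varepsilon(f)\le4\varepsilon r\sigma^2\tag{2}$$

for *every* assignment $f$. On the negative side, NP-hardness is known for versions of the problem [16]. The inapproximability results for the metric QAP [17] choose both matrices, and so do not apply when $A$ is the channel matrix. We are not aware of an earlier hardness of approximation result for the present problem.

We show that even the two extreme ends of the range (2) are hard to tell apart. The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3SAT on $v$ variables in time $2^{cv}$.

**Theorem 1.1.** *Assume rETH. For every $\gamma\in(0,1/2)$ there is $\beta>0$ such that no bounded-error randomized algorithm with running time $\exp((\log n)^{1+\beta})$ distinguishes the following two cases, given $n=2^d$ distinct codewords in $\{0,\dots,d\}^{2d}$:*

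*(a) some assignment has $J(f)\le d^{\gamma}\sigma^2$;*

*(b) every assignment has $J(f)\ge d^{1-\gamma}\sigma^2$.*

*The same holds for binary codebooks of length $O(d^3)$.*

**Corollary 1.2.** *Assume rETH and let $\gamma\in(0,1/2)$. Let $\varepsilon=\varepsilon(d)\le d^{-\gamma}/2$ be a positive rational computable in time polynomial in $n$. Then no randomized polynomial-time algorithm approximates $D^*_\varepsilon$ within a factor $rd^{-\gamma}$, and none finds an assignment within this factor of the optimum.*

Thus, under rETH and at low noise, no polynomial-time relaxation improves the worst-case ratio of the eigenvalue bound by any fixed power of $\log n$. The results do not cover constant $\varepsilon$ or codebooks of fixed dimension. Nor do they cover the different QAP, also treated in [14], in which the Hamming matrix of the hypercube is the distance matrix and the flows are arbitrary.

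Our approach regards an assignment as a way of *sampling* a codeword from $d$ random bits. Each of our codewords lists the states of many sites, and a state records a small part of a secret-shared proof that a formula is satisfiable. So little is revealed that the codebook can be written down without knowing the proof. With a satisfying assignment, every site can be sampled from few random bits. Without one, the sites must coordinate. We repeat the construction over several levels, letting the state at one level select what is revealed at the next. An entropy argument shows that the required coordination grows at each level, until a typical site is sensitive to $d^{1-\gamma}$ bits.

Several ingredients have predecessors. The secret sharing follows ideas from zero-knowledge proofs [8, 9]. Revealing random parts of a proof is familiar from birthday repetition [1]. Feeding the answers of one game into the next is used by Balliu et al. [2] for distributed lower bounds. Sensitivity and random restrictions are used for sampling lower bounds in [12, 20], and conditioning to remove correlations is used in [18]. Lemma 2.3 is a relative of Samorodnitsky's inequalities comparing noise with erasure [19].

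The remaining sections proceed as follows. Section 2 establishes the properties of functions on the hypercube that we need. Section 3 constructs the codebooks and treats satisfiable formulas. Section 4 treats unsatisfiable formulas and completes the proofs. Section 5 contains concluding remarks.

## 2 Properties of functions on the hypercube

Logarithms are to base 2. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy. Throughout, $x$ is uniform on $\{0,1\}^d$. We begin with the well-known Fourier description of the distortion [10].

**Proposition 2.1.** *Every assignment satisfies (2) and*

$$\frac{\varepsilon r}{2d}J(f)\le D_\varepsilon(f)\le\varepsilon J(f).\tag{3}$$

*Proof.* Let $w_k=\sum_{|T|=k}\|\hat f(T)\|^2$. Then

$$\sigma^2=\sum_{k\ge1}w_k,\qquad J(f)=4\sum_k kw_k,\qquad D_\varepsilon(f)=2\sum_k\big(1-(1-2\varepsilon)^k\big)w_k .$$

For $1\le k\le d$, the number $1-(1-2\varepsilon)^k$ lies between $2\varepsilon$ and $\min\{2\varepsilon k,1\}\le2\varepsilon r$. By concavity it is also at least $\frac kd(1-(1-2\varepsilon)^d)\ge\frac kd\varepsilon r$. □

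A *$p$-random set* $S\subseteq[d]$ contains each coordinate independently with probability $p$. A *$p$-restriction* is a pair $\rho=(S,x_{\bar S})$, where $S$ is $p$-random and independent of $x$, and $\bar S$ is its complement. For a function $Z$ of $x$, put

$$\operatorname{Sens}(Z)=\sum_{j}\Pr[Z(x)\ne Z(x\oplus e_j)].$$

**Lemma 2.2.** *If $Z$ is a function of $x$ and $\rho$ is a $p$-restriction, then $H(Z\mid\rho)\le p\operatorname{Sens}(Z)$.*

*Proof.* By the edge-isoperimetric inequality [6], at least $|\mathcal A|\log(2^k/|\mathcal A|)$ edges leave a set $\mathcal A\subseteq\{0,1\}^k$. Summing over level sets shows that the entropy of any function on a cube is at most its sensitivity. Apply this on the subcube specified by $\rho$ and average. □

Let $\Gamma_p(\cdot\mid y)$ be the distribution obtained from $y$ by replacing a $p$-random set of coordinates with uniform bits. For random points $y,y'$ and a random variable $Z$, write

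$$\Delta(y'\mid y,Z)=\mathbb E\,\mathrm{KL}\big(\operatorname{Law}(y'\mid y,Z)\,\big\|\,\Gamma_p(\cdot\mid y)\big).$$

**Lemma 2.3.** *Let $y,y'$ be random points of $\{0,1\}^d$ with the same distribution, and let $S$ be $p$-random and independent of $(y,y')$. Then*

$$\mathbb E|S|-H(y_S\mid S,y_{\bar S})\le2\Delta(y'\mid y).$$

*Proof.* For a random string, let $\operatorname{def}$ denote its expected length minus its (conditional) entropy. We first show that any two random bits $u,u'$ satisfy

$$\operatorname{def}(u')-(1-p)\operatorname{def}(u)\le2\Delta(u'\mid u).\tag{4}$$

Let $\pi$ be the law of two uniform bits with correlation $1-p$. The two-function hypercontractive inequality [15] states that $\mathbb E_\pi[a(u)b(u')]\le\|a\|_{2-p}\|b\|_{2-p}$, with norms taken under the uniform measure. Let $a^{2-p}$ and $b^{2-p}$ be the densities of $u$ and $u'$, so that both norms equal 1. The Gibbs variational inequality gives

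$$\frac{\operatorname{def}(u)+\operatorname{def}(u')}{2-p}\le\mathrm{KL}(\operatorname{Law}(u,u')\,\|\,\pi)=\operatorname{def}(u)+\Delta(u'\mid u),$$

which implies (4).

Now put $\Phi_j=\operatorname{def}(y_{[j]\setminus S},y'_{>j}\mid S)$. Since $y$ and $y'$ have the same distribution, $\Phi_0-\Phi_d$ is the left side of the lemma. Let $M_j=(S\cap[j-1],\,y_{[j-1]\setminus S},\,y'_{>j})$. By (4) and the convexity of relative entropy,

$$\Phi_{j-1}-\Phi_j=\operatorname{def}(y'_j\mid M_j)-(1-p)\operatorname{def}(y_j\mid M_j)\le2\Delta(y'_j\mid y_j,M_j)\le2\Delta\big(y'_j\mid y_j,(y,y'_{>j})\big).$$

By the chain rule, the last terms sum to $2\Delta(y'\mid y)$. □

The next lemma passes from one restriction to a coarser one. It is essential that $Z$ is allowed to depend on the first restriction.

**Lemma 2.4.** *Let $\rho=(S,x_{\bar S})$ be a $p$-restriction, and let $Z$ be any random variable on the same probability space. Let $q$ be a positive integer with $qp\le1$, and let $\rho'$ be a $qp$-restriction whose set $S'$ is independent of $(x,Z)$. Then*

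$$H(Z\mid\rho')\le2qH(Z\mid\rho)+(2q+1)H(Z\mid x).$$

*Proof.* The set function

$$G(T)=I(Z;x_T\mid x_{\bar T})=|T|-H(x\mid Z)+H(x_{\bar T}\mid Z)$$

is submodular and vanishes at $\emptyset$. The set $S'$ can be split at random into $q$ disjoint sets, each of which is $p$-random. Hence, for an independent $p$-random set $S''$,

$$H(Z\mid\rho')=H(Z\mid x)+\mathbb E\,G(S')\le H(Z\mid x)+q\,\mathbb E\,G(S'').$$

Let $x'$ be a conditionally independent copy of $x$ given $(\rho,Z)$. Given $Z$, the points $x$ and $x'$ have the same distribution. Lemma 2.3, applied conditionally on $Z$, gives $\mathbb E\,G(S'')\le2\Delta(x'\mid x,Z)$.

To bound the right side, compare the law of $(S,x')$ given $(x,Z)$ with the law in which $S$ is $p$-random and $x_S$ is resampled uniformly. Data processing yields

$$\Delta(x'\mid x,Z)\le I(S;x,Z)+\mathbb E|S|-H(x\mid\rho,Z)=I(S;Z\mid x)+I(x;Z\mid\rho).$$

The last expression is at most $H(Z\mid x)+H(Z\mid\rho)$. □

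## 3 A new family of codebooks

This section has four parts. We first turn a formula into a system of local constraints, and then distribute the constraints over a grid of sites. Next we define the codebook. Finally we exhibit a good assignment when the formula is satisfiable.

We use the following standard consequence of the sparsification lemma [7] and Dinur's quasi-linear PCP theorem [4]. There is a constant $\gamma_0>0$ with this property. Consider 3CNF formulas $\Psi$ with $m$ clauses, three distinct variables per clause, and a bounded number of occurrences per variable. Call $\Psi$ *far from satisfiable* if every truth assignment violates at least $\gamma_0m$ clauses. Under rETH, for no $\beta'>0$ can a randomized algorithm distinguish satisfiable formulas from those far from satisfiable in time $2^{O(m^{1-\beta'})}$.

Fix an integer $L\ge10$. Let $q$ be a large power of $2^{2\cdot5^{R-1}}$, where

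$$R=L^2-7L,\qquad k=L(L-1),\qquad\delta=\frac1{10LR},\qquad t=q^L,\qquad N=t^L .$$

By taking disjoint copies of $\Psi$, which increases $m$ by at most a constant factor, we may assume

$$Ntq^2\le m\le2Ntq^2,\qquad\text{so that } m=\Theta(q^{k+2}t^2).\tag{5}$$

We also put

$$\theta_\ell=q^{-1/(2\cdot5^{\ell-1})}\qquad(1\le\ell\le R).$$

Thus $\theta_1=q^{-1/2}$, $\theta_{\ell-1}=\theta_\ell^5$, and each $1/\theta_\ell$ is a power of 2. Fix an integer $\kappa$, depending only on $L$, such that

$$\theta_R^{\kappa/(L+3)}\le m^{-4}.\tag{6}$$

Asymptotic notation refers to $q\to\infty$ with $L$ fixed, and $q$ is always assumed to be sufficiently large.

### 3.1 Gates and links

Give each variable $\kappa$ *shares* in $\mathbb F_2$, whose sum is intended to be its value. For the $j$-th literal of a clause, let $\alpha^j_1,\dots,\alpha^j_\kappa$ be the shares of its variable, with 1 added to the first share if the literal is positive. Their sum is 1 exactly when the literal is false.

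For each clause create $\kappa^3$ *gates*, indexed by $(a_1,a_2,a_3)\in[\kappa]^3$. Introduce a *flow bit* for each pair of these gates. A *label* of a gate gives values to its three shares and its $\kappa^3-1$ flow bits. The label is *allowed* if the flow bits sum to $\alpha^1_{a_1}\alpha^2_{a_2}\alpha^3_{a_3}$.

Whenever two gates contain the same share or flow bit, join them by an *original link*, which demands that they agree on this bit. Subdivide each original link into a path of $k$ *links* by inserting $k-1$ *relay gates*. A relay has an arbitrary bit as its label, and every link demands equality of the bit it carries. There are $O(m)$ gates, and each meets at most a constant number $\Delta_1$ of links.

Choose one end of each original link as the *owner* of its relays. A gate that is not a relay is its own owner. The *region* of a variable consists of the gates whose owners belong to clauses containing that variable. Regions have size $O(1)$. A set of gates is *sparse* if it meets every region in fewer than $\kappa$ gates.

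A truth assignment, a choice of a *root* gate in each clause, and a string $\omega$ of $\Theta(m)$ bits determine a *standard labeling*:

- The first $\kappa-1$ shares of each variable are read from $\omega$. The last share makes the sum correct.
- Flow bits between two non-root gates are read from $\omega$.
- The flow bit between a gate and its root is set so that the label of that gate is allowed.
- Relays copy the bit of their link.

Every link is then satisfied and every non-root label is allowed. Summing over the gates of a clause shows that the root's label is allowed exactly when the clause is satisfied. Each label depends on $O(1)$ bits of $\omega$.

**Lemma 3.1.** *(i) If $\Psi$ is far from satisfiable, every choice of allowed labels violates at least $\gamma_0m/2$ links.*

*(ii) Let $\mathcal G$ be sparse and $\omega$ uniform. Consider the standard labeling with the all-zero truth assignment and with roots that own no gate of $\mathcal G$. Its labels on $\mathcal G$ are allowed. If $\Psi$ is satisfiable, they have the same joint distribution as in the standard labeling with a satisfying assignment and arbitrary roots.*

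*Proof.* (i) Read each share from one fixed gate containing it. This defines a truth assignment. Suppose it violates a clause. Then some original link at a gate of that clause is violated, since otherwise summing the constraints of its gates would give $0=1$. An original link touches at most two clauses, and a violated original link has a violated link on its path.

(ii) Such roots exist by sparsity, and only roots can have labels that are not allowed. With a satisfying assignment, and given the shares, the flow bits are uniform among all choices that make every label allowed. Their law therefore does not depend on the roots, and we may use the same roots in both labelings.

The labels on $\mathcal G$ are determined by those of the owners, which are not roots. The label of a non-root gate is a fixed function of its own shares and of the flow bits read from $\omega$. The owners contain fewer than $\kappa$ shares of each variable. These shares are independent and uniform under either truth assignment. □

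### 3.2 Placing the gates on a grid

The set of *sites* is $\mathcal P=[t]^L$, so there are $N$ sites. In each direction $u\in[L]$ it splits into $t^{L-1}=q^k$ axis-parallel *lines* of $t$ sites.

Give each non-relay gate an independent uniform *address* in $[q]^k$. On the path from address $\alpha$ to address $\alpha'$, give the $j$-th relay the address $(\alpha'_1,\dots,\alpha'_j,\alpha_{j+1},\dots,\alpha_k)$. The addresses at the two ends of a link then differ in at most one coordinate.

Let $M$ be a constant to be chosen. For $u\in[L]$ and $j\in[M]$, let $\pi_{uj}$ be an independent uniform bijection from the addresses to the lines of direction $u$. For each gate $g$, place a *slot* $(g,u,j)$ at an independent uniform site of the line $\pi_{uj}(\text{address of }g)$.

Two lines of direction $u$ are *neighbors* if they are $\pi_{uj}(\alpha)$ and $\pi_{uj'}(\alpha')$ for some $j,j'$ and some addresses $\alpha,\alpha'$ differing in at most one coordinate. Each line has $O(q)$ neighbors. A *test* of direction $u$ is a pair of slots $(g,u,j),(g',u,j')$ such that $gg'$ is a link. Its two sites lie on neighboring lines. Put $\eta=\gamma_0/(4\Delta_1)$.

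**Lemma 3.2.** *If $M$ is a suitable constant, the following hold with probability $1-o(1)$.*

*(i) Each pair of sites carries $O(q)$ tests. Consequently each site holds at most $\nu$ slots, for some $\nu=\Theta(tq^2)$.*

*(ii) For every direction $u$ and every set $\mathcal A$ of at least $\delta N$ sites, all but $\eta m$ gates have a slot of direction $u$ in $\mathcal A$.*

*(iii) No site holds more than $L+3$ slots of gates from one region.*

*Proof.* (i) Partition the original links into $O(1)$ matchings. Classify the tests by the matching, the position along the path, and $(u,j,j')$. Given the bijections, the tests of one class are placed independently. Each lands on a given ordered pair of sites with probability at most $q^{-k-1}t^{-2}$. By (5) the expected load is $O(q)$, so the Chernoff bound and a union bound give the first claim. The second follows because every slot belongs to a test, and a site has $O(qt)$ possible partners.

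(ii) The same Chernoff argument shows that each address is used by $O(m/q^k)$ gates. The constant here does not depend on $M$.

Let $\eta'>0$ be a small constant. Choose $M_2$ with $(1-\delta/2)^{M_2}\le\eta'$, put $M=M_1M_2$, and split $[M]$ into $M_2$ blocks of size $M_1$. Fix a block, a set of at least $\eta'q^k/M_2$ addresses, and a set of at least $\delta q^k/2$ lines of direction $u$. The probability that no bijection of the block sends any of these addresses to one of these lines is at most

$$\exp\big(-M_1\delta\eta'q^k/(2M_2)\big).$$

This is at most $8^{-q^k}$ for a large constant $M_1$. There are at most $4^{q^k}$ pairs of sets, so with probability $1-o(1)$ this event occurs for none of them.

Now fix $\mathcal A$. Call a line *heavy* if at least a $\delta/2$ fraction of its sites lie in $\mathcal A$. At least $\delta q^k/2$ lines of direction $u$ are heavy. Hence all but $\eta'q^k$ addresses are sent to heavy lines by at least $M_2$ of the bijections.

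Given the addresses and bijections, a gate with such an address has no slot in $\mathcal A$ with probability at most $\eta'$, independently of the other gates. By Hoeffding's inequality, only $O(\eta'm)$ gates in total miss $\mathcal A$, except with probability $e^{-\Omega(m)}$. Since $N=o(m)$, we may take a union bound over $\mathcal A$. It remains to choose $\eta'$ small enough.

(iii) There are at most $3m\le t^{L+2}$ regions, each with $O(1)$ slots. Any $L+4$ given slots land on one site with probability at most $t^{-L-3}$. □

We fix such a placement, and number the slots of each site by distinct elements of $[\nu]$. Note that $N\nu=\Theta(m)$.

### 3.3 The codebook

Site $i$ will have a *state* $Y_i^\ell\in\{0,1\}^{b_\ell}$ at each *level* $\ell=0,\dots,R$. Here $b_0=q^2$, and $b_\ell=O(\theta_\ell\nu)$ for $\ell\ge1$.

For $\ell\ge1$ and $\theta=\theta_\ell$, choose a map $\varphi_\ell:\{0,1\}^{b_{\ell-1}}\to[1/\theta]^\nu$ such that, for all $y\ne y'$ and all $z,z'$,

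$$(1-\theta)\theta^2\le\frac1\nu\,\#\{s:\varphi_\ell(y)_s=z,\ \varphi_\ell(y')_s=z'\}\le(1+\theta)\theta^2 .\tag{7}$$

A random map violates one given condition with probability at most $2e^{-\theta^4\nu/3}$. Since $b_{\ell-1}=o(\theta^4\nu)$, it satisfies all of them with probability $1-o(1)$. Summing (7) over $z'$ shows that each symbol occupies between $(1-\theta)\theta\nu$ and $(1+\theta)\theta\nu$ positions of $\varphi_\ell(y)$.

At level $\ell$, site $i$ has a symbol $z_i^\ell\in[1/\theta_\ell]$. Its slot number $s$ is *revealed* if $\varphi_\ell(Y_i^{\ell-1})_s=z_i^\ell$. The new state is

$$Y_i^\ell=\big(Y_i^{\ell-1},\ z_i^\ell,\ \text{a label for the gate of each revealed slot}\big),$$

padded to a fixed length $b_\ell=O(\theta_\ell\nu)$. Level $\ell$ is *valid* if all its revealed labels are allowed, and any two of its revealed slots at the two ends of a link satisfy that link.

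In a standard labeling, the labels revealed at one level depend on at most $T=O(\theta_Rm)$ bits of $\omega$. We generate $\omega$ from a short seed as follows. The seed has $2\lceil\log|\omega|\rceil$ blocks of $16T$ bits. Each bit of $\omega$ is the sum of one seed bit from each block, at positions chosen at random once and for all.

A set of $j\le T$ bits of $\omega$ can sum to zero identically only if, in every block, at least $j/2$ of its positions repeat an earlier one. This has probability at most $2^j16^{-j/2}=2^{-j}$ per block. By a union bound, with probability $1-o(1)$ the positions are such that any $T$ bits of $\omega$ are independent and uniform for a uniform seed.

We now define a sampler $\mathcal S$. Its input $\xi\in\{0,1\}^d$ consists of the states $Y_i^0$, the symbols $z_i^\ell$, one seed for each level, and possibly some unused bits. At level $\ell$ the sampler does the following.

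1. It finds the set $\mathcal G_\ell$ of gates having a revealed slot.
2. In each clause it takes as root the first gate that owns no gate of $\mathcal G_\ell$, or the first gate if there is none.
3. It reads the revealed labels from the standard labeling given by these roots, the all-zero truth assignment, and the seed of level $\ell$.

Let $\xi$ be uniform. Given the earlier states, each slot is revealed with probability $\theta_\ell$, and slots at distinct sites are revealed independently. If $\mathcal G_\ell$ is not sparse, Lemma 3.2(iii) gives at least $\kappa/(L+3)$ revealed slots from one region at distinct sites. By (6),

$$\Pr[\mathcal G_\ell\text{ is not sparse}\mid\text{earlier states}]=O(m^{-3}).\tag{8}$$

In particular, all levels are valid with probability $1-O(m^{-3})$.

Let $\chi:\{0,1\}^{b_R}\to\{0,1\}^b$ be a code with $b=O(b_R)$ and minimum distance at least $b/4$; a random linear code will do. We may take $d=O(\theta_Rm\log m)$ with $d\ge Nb$. Then, for some $\beta=\beta(L)>0$,

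$$N\le d\le m^{1-\beta}\le Nt^2 .\tag{9}$$

The codebook consists of the $2^d$ distinct vectors

$$c(\xi)=\Big(d\cdot\big(\chi(Y_i^R(\xi))\big)_{i\in\mathcal P},\ 0,\dots,0,\ \xi\Big)\in\{0,\dots,d\}^{2d}.$$

It can be constructed in randomized time $2^{O(d)}$, with failure probability $o(1)$.

An assignment $f$ makes every state $Y_i^\ell$ a function of the index $x$. The joint distribution of the states is that of $\mathcal S$, whatever $f$ is. Put

$$\bar s(f)=\frac1N\sum_{i}\operatorname{Sens}(Y_i^R).$$

If two codewords have different states at $j$ sites, their squared distance lies between $d^2bj/4$ and $d^2bj+d$. Two independent codewords differ at a given site with probability at least $1/2$, so $\sigma^2=\Theta(d^2bN)$. Therefore

$$\Omega(\bar s(f))\le J(f)/\sigma^2\le O(\bar s(f)+1).\tag{10}$$

### 3.4 Satisfiable formulas

**Theorem 3.3.** *If $\Psi$ is satisfiable, some assignment has $\bar s(f)\le\nu$.*

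*Proof.* Let $\mathcal S'$ be defined like $\mathcal S$, but with a satisfying assignment and fixed roots. Condition on the states of level $\ell-1$ and the symbols of level $\ell$. If $\mathcal G_\ell$ is sparse, the two samplers give the same distribution at level $\ell$. This follows from Lemma 3.1(ii) and the $T$-wise independence of $\omega$.

By (8), the outputs of the two samplers are within total variation distance $O(m^{-3})$. Hence some permutation $\tau$ of $\{0,1\}^d$ satisfies $\mathcal S(\tau(x))=\mathcal S'(x)$ for all but an $O(m^{-3})$ fraction of the points $x$. Put $f(x)=c(\tau(x))$.

In $\mathcal S'$, the state $Y_i^R$ is computed by a decision tree. It reads $Y_i^0$, the symbols $z_i^\ell$, and $O(\log m)$ seed bits for each revealed slot of $i$. Its depth is

$$q^2+O(\theta_R\nu\log m)=o(\nu),$$

and this bounds its sensitivity. The exceptional points add only $O(dm^{-3})$. □

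## 4 Lower bounds for unsatisfiable formulas

Throughout Sections 4.1–4.3, $\Psi$ is far from satisfiable. We first show that low entropy at one level makes the preceding level predictable along each line. We then make the prediction global. Finally we iterate this step with the help of Lemma 2.4.

An *erasure* is a random set $\mathcal E\subseteq\mathcal P$ that equals $\mathcal P$ whenever some level is invalid. Write $\hat Y_i^\ell=Y_i^\ell$ if $i\notin\mathcal E$, and $\hat Y_i^\ell=\bot$ otherwise. Lemmas 4.1 and 4.2 hold for *every* joint distribution of the states and an erasure, so they can be applied after conditioning.

### 4.1 Prediction along lines

**Lemma 4.1.** *Let $\ell\ge1$, and suppose that $H(\hat Y_i^\ell)\le q^{3/2}$ for all $i$. Then there are an erasure $\mathcal E'\supseteq\mathcal E$ with $\mathbb E|\mathcal E'\setminus\mathcal E|\le3L\delta N$, and a random variable $V_\lambda$ for each line $\lambda$, such that*

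$$H(V_\lambda)\le q^6,\qquad H(\tilde Y_i\mid V_\lambda)\le2\log q\quad(i\in\lambda).$$

*Here $\tilde Y_i$ denotes $Y_i^{\ell-1}$ erased on $\mathcal E'$.*

*Proof.* Write $\hat Y_i=\hat Y_i^\ell$, $Q_i=Y_i^{\ell-1}$ and $\theta=\theta_\ell$.

*Step 1: removing correlations.* Let $(\lambda,\lambda')$ be an ordered pair of neighboring lines, and let $i_1,i_2,\dots$ be independent uniform sites of $\lambda'$. For every $i\in\lambda$ the chain rule gives

$$\sum_{j<q^3}\mathbb E\,I(\hat Y_i;\hat Y_{i_{j+1}}\mid\hat Y_{i_1},\dots,\hat Y_{i_j})\le q^{3/2}.$$

Averaging over $i$, we find a fixed tuple $T_{\lambda\lambda'}$ of fewer than $q^3$ of the variables $\hat Y_{i'}$ such that

$$\frac1{t^2}\sum_{i\in\lambda,\ i'\in\lambda'}I(\hat Y_i;\hat Y_{i'}\mid T_{\lambda\lambda'})\le q^{-3/2}.\tag{11}$$

Let $V_\lambda$ consist of $T_{\lambda\lambda'}$ and $T_{\lambda'\lambda}$ for all neighbors $\lambda'$ of $\lambda$. Then $H(V_\lambda)=O(q^{11/2})\le q^6$.

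*Step 2: predicted labels.* Fix a direction $u$, and write $V_i=V_\lambda$ for the line $\lambda$ of this direction through $i$. Put $\Lambda=1/(\delta\theta^2)$ and $\tau=\delta\theta/(2\Sigma)$, where the constant $\Sigma$ bounds the number of labels of a gate. We use three definitions.

- Site $i$ is *active* if $i\notin\mathcal E$ and the actual value $y$ of $Q_i$ satisfies $\Pr[i\notin\mathcal E,\ Q_i=y\mid V_i]<1/\Lambda$.
- Site $i$ is *live* if $\Pr[i\text{ is active}\mid V_i]\ge\delta$.
- A slot at $i$ is *predicted* if, for some label, the conditional probability given $V_i$ that $i\notin\mathcal E$ and the slot is revealed with that label is at least $\tau$. The first such label is its *prediction*.

Being live, being predicted and the prediction itself are determined by $V_i$. Predictions are allowed labels, because $i\notin\mathcal E$ implies validity.

We claim that all but $20\theta\nu$ slots of a live site are predicted. Condition on a value of $V_i$ for which $i$ is live, and on $i$ being active. Every value of $Q_i$ now has probability at most $1/(\Lambda\delta)=\theta^2$. Let $\psi(s)$ be the probability that $\varphi_\ell(Q_i)_s=z_i^\ell$. Applying (7) to two independent samples of $(Q_i,z_i^\ell)$ gives

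$$\frac1\nu\sum_s\psi(s)\ge\theta-\theta^2,\qquad\frac1\nu\sum_s\psi(s)^2\le(1+\theta)\theta^2+\theta^2(1+\theta)\theta\le\theta^2+3\theta^3 .$$

The mean of $(\psi(s)-\theta)^2$ is therefore at most $5\theta^3$. So $\psi(s)\ge\theta/2$ for all but $20\theta\nu$ values of $s$. Every slot with $\psi(s)\ge\theta/2$ is predicted, which proves the claim.

*Step 3: predictions rarely conflict.* A test of direction $u$ is *bad* if both slots are predicted and the predictions violate its link. Consider a test with sites $i\in\lambda$ and $i'\in\lambda'$, and condition on a value of $T=T_{\lambda\lambda'}$.

For $a\in\{0,1\}$, let $p_a$ be the probability that $i\notin\mathcal E$ and the first slot is revealed with link bit $a$. Define $p'_a$ in the same way for the second slot. Since $T$ is determined by $V_\lambda$, the first slot has a prediction with link bit $a$ with probability at most $p_a/\tau$. The same argument applies to the second slot. Hence

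$$\Pr[\text{bad}\mid T]\le\frac1\tau\sum_a\min\{p_a,p'_{1-a}\}\le\frac1\tau\sum_a\sqrt{p_ap'_{1-a}} .$$

The events defining $p_a$ and $p'_{1-a}$ are determined by $\hat Y_i$ and $\hat Y_{i'}$, respectively. By validity they never occur together. Under the product of the two marginals they occur together with probability $p_ap'_{1-a}$. The mutual information of $\hat Y_i$ and $\hat Y_{i'}$, given this value of $T$, is thus at least $-\log(1-p_ap'_{1-a})\ge p_ap'_{1-a}$. Jensen's inequality gives

$$\Pr[\text{bad}]\le\frac2\tau\sqrt{I(\hat Y_i;\hat Y_{i'}\mid T)} .$$

There are $O(q^{k+1})$ pairs of neighboring lines. By Lemma 3.2(i), (11) and (5), the expected number of bad tests is at most

$$O(q)\cdot O(q^{k+1})\cdot t^2\cdot q^{-3/4}/\tau=O(mq^{-1/4}).\tag{12}$$

*Step 4: few sites are active.* Consider an outcome with at least $\delta N$ live sites. By Lemma 3.2(ii) and Step 2, all but $\eta m+20\theta\nu N=(\eta+o(1))m$ gates have a predicted slot of direction $u$. Label each such gate by the prediction of one of these slots, and give the other gates arbitrary allowed labels.

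By Lemma 3.1(i), at least $\gamma_0m/2$ links are violated. At most $(\gamma_0/4+o(1))m$ of them touch an arbitrarily labeled gate. Each of the others gives a bad test, so there are at least $\gamma_0m/5$ bad tests. By (12), such outcomes have probability $o(1)$.

The expected number of live sites is therefore at most $2\delta N$. The expected number of sites that are active but not live is at most $\delta N$. So the expected number of active sites is at most $3\delta N$.

Let $\mathcal E'$ consist of $\mathcal E$ and all sites that are active in some direction. If $i\in\lambda$ and $i\notin\mathcal E'$, then $Q_i$ lies in a list of at most $\Lambda\le q/\delta$ values determined by $V_\lambda$. Thus $H(\tilde Y_i\mid V_\lambda)\le\log(\Lambda+1)\le2\log q$. □

### 4.2 From lines to the whole grid

Every site is predictable from each of its $L$ lines. We use this to find one short random variable that predicts all sites on average. Put $K=3L\log q$.

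**Lemma 4.2.** *In the setting of Lemma 4.1, there is a random variable $U$ with*

$$H(U)\le t^6,\qquad\frac1N\sum_iH(\tilde Y_i\mid U)\le K .$$

*Proof.* A *$u$-flat* is a subset of $\mathcal P$ obtained by fixing the last $L-u$ coordinates. By induction on $u$, we construct for each $u$-flat $F$ a variable $U_F$ with

$$H(U_F)\le q^{6u},\qquad\frac1{|F|}\sum_{i\in F}H(\tilde Y_i\mid U_F)\le3u\log q .$$

For $u=1$ take $U_F=V_F$.

A $(u+1)$-flat $F'$ is the union of $t$ parallel $u$-flats. It is also a union of lines of direction $u+1$, and each such line meets each of these flats in one site. Let $\lambda$ be a uniform such line, and let $F_1,F_2,\dots$ be independent uniform such flats. Then

$$\sum_{j<q^6}\mathbb E\,I(V_\lambda;U_{F_{j+1}}\mid U_{F_1},\dots,U_{F_j})\le q^6 .$$

Hence there is a fixed tuple $U_{F'}$ of fewer than $q^6$ of the variables $U_F$ for which the average of $I(V_\lambda;U_F\mid U_{F'})$ over $\lambda$ and $F$ is at most 1. Its entropy is at most $q^{6(u+1)}$.

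Any random variables satisfy $H(Y)\le H(Y\mid V)+H(Y\mid U)+I(V;U)$. Apply this conditionally on $U_{F'}$ at the site $i$ where $\lambda$ meets $F$. We obtain

$$H(\tilde Y_i\mid U_{F'})\le H(\tilde Y_i\mid V_\lambda)+H(\tilde Y_i\mid U_F)+I(V_\lambda;U_F\mid U_{F'}).$$

The average of the right side is at most $2\log q+3u\log q+1\le3(u+1)\log q$. Taking $u=L$ proves the lemma. □

### 4.3 Iteration over the levels

Fix an assignment $f$, so that all states are functions of $x$.

**Definition 4.3.** *Level $\ell$ is $(p,w,h,e)$-compressible if there are a $p$-restriction $\rho$, a random variable $W$ and an erasure $\mathcal E$ such that*

$$H(W\mid\rho)\le w,\qquad\frac1N\sum_iH(\hat Y_i^\ell\mid W,\rho)\le h,\qquad\mathbb E|\mathcal E|\le eN .$$

*Both $W$ and $\mathcal E$ may depend on $x$, on $\rho$ and on further randomness.*

**Lemma 4.4.** *(i) If level $\ell\ge1$ is $(p,w,h,e)$-compressible with $0<h\le q^{5/4}$, then level $\ell-1$ is $(p,\,w+t^6,\,K,\,e+4L\delta)$-compressible.*

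*(ii) If a level is $(p,w,K,e)$-compressible, where $w$ is a positive integer and $qp\le1$, then it is $(qp,\,14qKw,\,14qK,\,e)$-compressible.*

*Proof.* (i) Also erase each site $i$ at which the value of $\hat Y_i^\ell$ has conditional probability less than $2^{-h/\delta}$ given $(W,\rho)$. By Markov's inequality this erases at most $\delta N$ further sites in expectation.

Given any value of $(W,\rho)$, each newly erased state takes at most $2^{h/\delta}+1$ values. Its entropy is thus at most $q^{3/2}$. Apply Lemmas 4.1 and 4.2 separately for each value of $(W,\rho)$, and replace $W$ by $(W,U)$.

(ii) Omit the level from the notation. Let $\mathbf i$ be a tuple of $w$ independent uniform sites, and let $\hat Y_{\mathbf i}$ be the tuple of their erased states. For every fixed $\mathbf i$ we have $H(\hat Y_{\mathbf i}\mid x)\le w$, because only the erasure indicators are not determined by $x$. Moreover,

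$$\mathbb E_{\mathbf i}H(\hat Y_{\mathbf i}\mid\rho)\le w+wK\le2wK .$$

Let $\rho'$ be a $qp$-restriction whose set is independent of $(x,\mathcal E)$. Lemma 2.4 gives

$$\mathbb E_{\mathbf i}H(\hat Y_{\mathbf i}\mid\rho')\le7qKw .$$

Expand the left side by the chain rule. Its $w$ terms are nonincreasing in expectation. Therefore a further uniform site $i$ satisfies

$$\mathbb E_{\mathbf i,i}H(\hat Y_i\mid\hat Y_{\mathbf i},\rho')\le7qK .$$

Some fixed tuple $\mathbf i$ satisfies both bounds up to a factor 2. Take $\rho'$ as the new restriction and $\hat Y_{\mathbf i}$ as the new $W$, and keep $\mathcal E$. □

**Theorem 4.5.** *If $\Psi$ is far from satisfiable, every assignment has $\bar s(f)>q^R=N/t^7$.*

*Proof.* Suppose that $\bar s(f)\le q^R$. Let $\mathcal E=\mathcal P$ if some level is invalid, and $\mathcal E=\emptyset$ otherwise. This erasure carries at most one bit. By Lemma 2.2 and (8), level $R$ is $(q^{-R},0,2,1/10)$-compressible.

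Apply parts (i) and (ii) of Lemma 4.4 alternately, $R$ times each. This is possible because $14qK\le q^{5/4}$. Since $4LR\delta=2/5$, level 0 is $(1,w,14qK,1/2)$-compressible, where

$$w\le Rt^6(14qK)^R=\frac Nt\cdot R(14K)^R\le N .$$

A 1-restriction reveals nothing. The states of level 0 are $N$ independent uniform strings of $q^2$ bits. They are determined by $W$, the variables $\hat Y_i^0$, and the contents of the erased sites. Hence

$$Nq^2\le N+14qKN+\tfrac12Nq^2 ,$$

which is false for large $q$. □

### 4.4 Proofs of the main results

*Proof of Theorem 1.1.* Choose $L\ge10/\gamma$ and construct the codebook of Section 3. By (9), $t^L\le d\le t^{L+2}$.

If $\Psi$ is satisfiable, Theorem 3.3 and (10) give an assignment with

$$J(f)\le O(tq^2)\,\sigma^2\le t^2\sigma^2\le d^{\gamma}\sigma^2 .$$

If $\Psi$ is far from satisfiable, Theorem 4.5 and (10) show that every assignment has

$$J(f)\ge t^{L-8}\sigma^2\ge d^{(L-8)/(L+2)}\sigma^2\ge d^{1-\gamma}\sigma^2 .$$

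Take $\beta$ as in (9). The construction takes time $2^{O(d)}$, and $d^{1+\beta}\le m^{1-\beta^2}$. An algorithm as in the theorem would therefore distinguish the two kinds of formulas in randomized time $2^{O(m^{1-\beta^2})}$, contrary to rETH.

To obtain a binary codebook, repeat each bit of $\chi(Y_i^R)$ exactly $d^2$ times instead of multiplying it by $d$. All squared distances are unchanged, and they are now Hamming distances. □

*Proof of Corollary 1.2.* Apply Theorem 1.1 with $\gamma/3$ in place of $\gamma$. By (3), case (a) gives $D^*_\varepsilon\le\varepsilon d^{\gamma/3}\sigma^2$, and case (b) gives $D^*_\varepsilon\ge\frac12\varepsilon rd^{-\gamma/3}\sigma^2$. The ratio of these bounds exceeds $rd^{-\gamma}$ for large $d$. This proves the first claim. The second follows because the distortion of a given assignment can be evaluated in polynomial time. □

## 5 Conclusions

Assuming rETH, we have determined the worst-case approximability of index assignment on low-noise binary symmetric channels up to a factor $(\log n)^{\gamma}$, for every fixed $\gamma>0$. Within this factor, an arbitrary assignment and the elementary eigenvalue bound give the best guarantee available in polynomial time. The result is asymptotic and its constants are very large. It is thus consistent with the accuracy of SDP bounds observed in [14, 21], but it shows that a general explanation of that accuracy must use properties of the codebook.

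Several questions remain. First, our reduction is subexponential, and it would be of interest to obtain the same factor assuming only $\mathrm P\ne\mathrm{NP}$. Second, the theorem leaves room for a ratio such as $\log n/\log\log n$. Third, the approximability for a fixed crossover probability is not settled here. Finally, our codebooks have dimension proportional to $\log n$, and the best ratio as a function of the dimension remains to be found.
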